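# Factoring convolutions: cumulant decomposition, blind deconvolution and factorial Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a sum of independent discrete random vectors can be split into its summands in smoothed polynomial time. Let $X=Z_1+\dots+Z_r+\eta$ in $\mathbb R^d$, where each $Z_j$ takes $n$ randomly perturbed values and $\eta$ is unknown centrally symmetric noise, possibly with no finite moments. Both $r$ and $n$ may be arbitrary fixed powers of $d$. From polynomially many samples of $X$ we recover the law of every $Z_j$ up to translation. In particular, we estimate the parameters of factorial Gaussian mixtures, which have $n^r$ components, with unknown covariance and no separation assumption. If only one summand is perturbed and the others are arbitrary, we find it in a list of polynomial size. The main tool is a matrix pencil built from cumulants, whose rank drops sharply at the variance of each summand.

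## 1 Introduction

Cumulants turn a sum of independent random vectors into a sum of tensors. The *cumulant decomposition problem* asks to undo that sum: given $T_h=\sum_{j=1}^rK_h(Z_j)$ for a bounded number of orders $h$, find the finitely supported distributions $Z_1,\dots,Z_r$. When each $Z_j$ lies on a line, this is ordinary tensor decomposition. When $Z_j$ has more than $d$ atoms in general position, it lies in no proper subspace. Two estimation problems lead us to this second regime.

In *blind deconvolution* we observe samples of
$$X=Z_1+\dots+Z_r+\eta, \tag{1.1}$$
where all terms are independent and all their laws are unknown. We want the law of each $Z_j$. Chen and Rademacher [CR] gave an efficient algorithm for one summand with $d$ atoms, when the noise has zero third moment and finite sixth moment. Their work raises two questions. Can the signal have many more atoms than dimensions? Can it be separated from other terms that are as complicated and as asymmetric as itself?

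A *factorial Gaussian mixture* [HZ, Gh] is the case $\eta\sim\mathcal N(0,\Sigma)$. Each of $r$ hidden causes picks one of its $n$ vectors, and we see their noisy sum. As an ordinary Gaussian mixture it has $n^r$ components. An efficient algorithm therefore cannot list the components, and will typically never see two samples from the same one.

### 1.1 Our results

Fix any constant $C$. We allow $r\le d^C$ summands with $n\le d^C$ atoms each. The atoms are arbitrary points subjected to an inverse polynomial Gaussian perturbation. The weights are arbitrary and at least inverse polynomial. A constant vector can be moved from one summand to another, so recovery is always up to translation.

**Cumulant decomposition.** We recover all the summands in polynomial time from noisy versions of a constant number of odd-order tensors $T_h$ (Theorem 3.1(b)). If just one summand is perturbed, and the others are worst-case distributions with at most $d^C$ atoms, we compute a polynomial-size list containing it (Theorem 3.1(a)).

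**Blind deconvolution.** The same guarantees hold given samples from (1.1), for every centrally symmetric $\eta$ whose norm is polynomially bounded with probability $3/4$ (Theorem 4.1). This answers both questions above in the smoothed model.

**Factorial Gaussian mixtures.** We estimate all atoms, all weights and the unknown covariance in polynomial time (Theorem 5.1).

The exponents depend on $C$ and are large. We need $n$ and $d$ to exceed constants depending on $C$. For summands with different numbers of atoms we obtain a list containing all of them, but we do not show how to prune it. The guarantee of [CR] holds under a deterministic condition and uses only the third cumulant, so it is not formally a special case of ours.

### 1.2 Related work

For a single summand, polynomially many smoothed Gaussian components can be learned when their covariances are identical and known [ABGRV], or diagonal [BCMV]. Our smoothed model comes from the latter paper. General smoothed covariances are handled in [GHK] for $O(\sqrt d)$ components. The Fourier method of [KKLZ] allows heavy tails, for a known noise law whose characteristic function decays slowly. These algorithms take time at least linear in the number of components. Univariate mixtures with an unknown symmetric noise law were studied in [BMV, HWH].

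For many summands, underdetermined independent component analysis [GVX] treats the case in which each summand is one-dimensional. Independent subspace analysis [Ca] requires each to lie in a proper subspace. Ge and Zou [GZ] separate the cumulants of general summands using several views of the data. For factorial mixtures, the algorithm of [STSS] begins by clustering the $n^r$ means. We know of no earlier polynomial-time guarantee for (1.1) with $r$ and $n$ both large powers of $d$.

We borrow several ideas. Removing the noise through an odd cumulant is the starting point of [CR], and the phase of the characteristic function plays that role in [DH]. Lindsay [Li] found the common variance of a univariate normal mixture as a root of a moment determinant, which is an ancestor of our pencil. Flattenings with mismatched index sets come from the circuit lower bounds of Limaye, Srinivasan and Tavenas [LST]. Turning such lower bounds into learning algorithms is the theme of [GKS]. Differentiating a cumulant generating function away from the origin appears in [GVX], and matching estimates across nearby directions appears in [KMV].

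## 2 Notation and preliminaries

Fix an integer $C\ge1$. Constants, including those in $O(\cdot)$, depend only on $C$. A single parameter $Q\ge d$ bounds norms, inverse weights, inverse accuracy and inverse failure probability. We write $\mathrm{poly}$ for a factor $Q^{O(1)}$. Running times count real arithmetic operations.

**Matrices and tensors.** We write $\sigma_i$ for the $i$-th largest singular value and $\|\cdot\|$ for the Euclidean or spectral norm. Tensors carry the Frobenius norm. The projections onto a subspace $\mathcal X$ and onto its orthogonal complement are $\Pi_{\mathcal X}$ and $\Pi^\perp_{\mathcal X}$.

**The model.** A distribution is *smoothed with $n$ atoms* if it gives weights $w_i\ge1/Q$ to points $\mu_i=\bar\mu_i+\rho g_i$, $i\in[n]$. Here $\|\bar\mu_i\|\le Q/2$, $1/Q\le\rho\le1$, and the $g_i$ are independent standard Gaussian vectors, drawn once. For $d\ge16$, each atom has norm at most $Q$ except with probability $e^{-Q^2/32}$. We include this event in all failure probabilities without further mention.

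**Assumption 2.1.** We have $r\le d^C$, and each $Z_j$ has at most $d^C$ atoms. Each $Z_j$ is either a fixed distribution with atoms of norm at most $Q$, or is smoothed. Different summands are perturbed independently.

We say that $(\tilde w_i,\tilde\mu_i)_{i\in[n]}$ *approximates* $Z$ if, after relabeling, $|\tilde w_i-w_i|\le1/Q$ and $\|\tilde\mu_i-(\mu_i-\mathbb EZ)\|\le1/Q$ for all $i$.

**Cumulants.** Let $\Lambda(t)=\log\mathbb Ee^{\langle t,Z\rangle}$ and $K_h(Z)=\nabla^h\Lambda(0)$. For real $t$, the tensor $\nabla^h\Lambda(t)$ is the cumulant of the distribution with the same atoms and with *tilted weights* $w_i(t)=w_ie^{\langle t,\mu_i\rangle-\Lambda(t)}$. Thus
$$\nabla^h\Lambda(t)=\sum_\pi c_{|\pi|}\bigotimes_{B\in\pi}\sum_iw_i(t)\mu_i^{\otimes B},\qquad c_m=(-1)^{m-1}(m-1)!, \tag{2.1}$$
where $\pi$ ranges over the partitions of $[h]$. In particular, derivatives of order $h\ge1$ along unit vectors are $O_h(Q^h)$ everywhere.

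**Jennrich's algorithm.** We use the following form of the analysis in [GVX]; see also [CR, Section 6.2].

**Theorem 2.2.** Let $A$ have $n$ unit columns, let $P\ge1$, and let $0<\epsilon<1$. Suppose that $\sigma_n(A)\ge1/P$, that all $|x_i|,|y_i|$ lie in $[1/P,P]$, and that the ratios $x_i/y_i$ are pairwise at least $1/P$ apart. Given $A\operatorname{diag}(x)A^\top$ and $A\operatorname{diag}(y)A^\top$ to Frobenius error $\epsilon/(2^{11}n^{5/2}P^8)$, one can find the columns of $A$ to error $\epsilon$, up to order and signs, in polynomial time.

## 3 Decomposing a sum of cumulants

Let $\Lambda_j$ be the function $\Lambda$ of $Z_j$. The odd-order tensors $T_h=\sum_jK_h(Z_j)$ give the Taylor coefficients of
$$F(t)=\sum_{j=1}^r\bigl(\Lambda_j(t)-\Lambda_j(-t)\bigr).$$

Consider first an idealized case with one summand, linearly independent atoms, and access to $\Lambda$ itself. Up to a rank-one term, $A(t)=\nabla^2\Lambda(t)$ equals $\sum_iw_i(t)\mu_i\mu_i^\top$. The function $\log w_i(t)$ is affine minus $\Lambda(t)$, so its second derivative is the same for every atom. Consequently, for a direction $z$,
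$$\det\begin{pmatrix}w_i&\partial_zw_i\\ \partial_zw_i&\partial_z^2w_i+\theta w_i\end{pmatrix}=w_i^2\,\bigl(\theta-\partial_z^2\Lambda(t)\bigr).$$
The corresponding block matrix built from $A$ therefore loses about $n$ in rank at the single value $\theta=\partial_z^2\Lambda(t)$. A loss of this size survives any error of much smaller rank, whatever its norm. Tracking this value as $t$ and $z$ vary reveals the cumulants of $Z$.

In general we replace the Hessian by a flattening of a higher derivative. We design it so that each summand contributes mainly one rank-one term for every set of $p$ atoms, where $p$ is a constant. The matrix is also large enough that the other summands together occupy only a small part of its row and column spaces. Each summand then causes its own loss of rank.

### 3.1 Approximation algorithm and main theorem

A *mode* is a nonempty subset of $[d]$. A *shape* is a list of disjoint modes, and $k(S)$ is the product of the sizes of the modes in $S$. For shapes $S,S'$, let $F_{S,S'}(t)$ be the $k(S)\times k(S')$ matrix of partial derivatives of $F$ at $t$ that use one coordinate from each mode of $S$ and one from each mode of $S'$.

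Lemma 6.1 constructs a constant $p$, row shapes $S_0,S_1$ and column shapes $S_0',S_1'$. The subscript is the parity of the number of modes. Using both parities separates $Z_j$ from its mirror image, which also appears in $F$. Put $R=\binom np$ and
$$A=\begin{pmatrix}F_{S_0,S_0'}&F_{S_0,S_1'}\\F_{S_1,S_0'}&F_{S_1,S_1'}\end{pmatrix},\qquad H_z(\theta)=\begin{pmatrix}A&\partial_zA\\ \partial_zA&\partial_z^2A+p\theta A\end{pmatrix}\Bigg|_{t=\tau z}. \tag{3.1}$$
Let $N=d^{O(1)}$ bound both dimensions of $H_z$. Fix an odd constant $\ell\ge2C+3$ such that the symmetric tensors of order $\ell$ form a space of dimension greater than $2N$.

The algorithm uses parameters $\alpha\gg\tau\gg\delta\gg\zeta$. The first is a sufficiently high constant power of $1/Q$, and each later one is a sufficiently high constant power of its predecessor. Put $\omega=\zeta^{1/3}$. We measure rank by the *soft rank*
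$$\psi(M)=\frac{\log\det(I+M^\top M/\zeta^2)}{2\log(1/\zeta)}.$$

A *probe* is a vector $e_1+\delta(e_{i_1}+\dots+e_{i_h})$ with $0\le h\le\ell$. A real function $G$ on the probes defines a *candidate*, namely the symmetric tensors
$$K^G_h(i_1,\dots,i_h)=\frac1{h(h-1)\tau^{h-2}\delta^h}\sum_{J\subseteq[h]}(-1)^{h-|J|}G\Bigl(e_1+\delta\sum_{m\in J}e_{i_m}\Bigr),\qquad2\le h\le\ell. \tag{3.2}$$

**Algorithm 1 (Listing cumulants).**

*Inputs:* $n$, $Q$, and estimates $\tilde T_h$ for odd $3\le h\le h_0$.

1. Form $\tilde H_z$ as in (3.1) from $\tilde F(t)=2\sum_h\langle\tilde T_h,t^{\otimes h}\rangle/h!$.
2. For every probe $z$ and every $\theta$ in the grid $\Gamma=\zeta\mathbb Z\cap[0,Q^3]$, compute $\Delta_z(\theta)=\psi(\tilde H_z(\theta+\sqrt\zeta))-\psi(\tilde H_z(\theta))$. Call $\theta$ *$z$-heavy* if $\Delta_z(\theta)\ge0.4R$, and *$z$-marked* if $\Delta_z(\theta)\ge0.2R$.
3. Choose a maximal set of $e_1$-heavy points at pairwise distances greater than $2\omega$. Call them *anchors*.
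4. For each anchor and each probe $z$, choose a $z$-heavy point $G(z)$ within $\sqrt\delta$ of the anchor. Discard the anchor if there is none. Also discard it if some $z$-marked point within $2\sqrt\delta$ of it is more than $2\omega$ from $G(z)$.

*Outputs:* the candidates (3.2) of the remaining anchors.

**Algorithm 2 (Cumulant decomposition).**

*Inputs:* those of Algorithm 1, and $r$.

1. Run Algorithm 1.
2. Minimize $\sum_Gx_G$ over $x\ge0$, subject to every entry of $\sum_Gx_GK_\ell^G-\tilde T_\ell$ having absolute value at most $(r+1)\alpha$.
3. Convert each candidate with $x_G>1/2$ into atoms and weights by Lemma 6.5.

*Outputs:* the resulting distributions.

**Theorem 3.1 (Correctness of Algorithms 1 and 2).** For every $C$ there are constants $n_0,d_0,h_0,c$ with the following property. Let $Q\ge d\ge d_0$ and $n_0\le n\le d^C$, and let Assumption 2.1 hold. Suppose that $\|\tilde T_h-T_h\|\le Q^{-c}$ for all odd $3\le h\le h_0$. These errors may depend on the atoms.

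(a) Suppose that $Z_1$ is smoothed with $n$ atoms. With probability at least $1-Q^{-C-2}$ over the perturbations, Algorithm 1 followed by the conversion of Lemma 6.5 gives a list of size $d^{O(1)}$ containing an approximation of $Z_1$.

(b) Suppose that every $Z_j$ is smoothed with $n$ atoms. With probability at least $1-Q^{-2}$, Algorithm 2 outputs exactly $r$ distributions, and they approximate $Z_1,\dots,Z_r$ in some order.

Both algorithms run in time $Q^{O(1)}$.

Running (a) for every $n$ lists all smoothed summands with at least $n_0$ atoms, even when their sizes are different and unknown.

*Proof idea.* There are three steps. First, we choose shapes for which the terms of (2.1) with $p$ blocks account for almost all the rank of a summand (Section 6.1). Second, we show that almost all of this rank is robustly independent of the other summands. The soft rank then drops at the tilted variances of the summand, which gives (a) (Sections 6.2 and 6.3).

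The list may contain false candidates, and we do not try to describe them. The third step shows instead that every candidate other than $\pm Z_j$ is close to a member of a short list that does not depend on $Z_j$. A smoothed cumulant is far from the span of any such list. So the linear program is forced to use each true candidate (Section 6.4). ∎

The full proof is in Section 6.

## 4 Blind deconvolution of sums of discrete distributions

Symmetric noise leaves the phase of the characteristic function unchanged near the origin. That phase contains all the inputs needed in Section 3.

**Theorem 4.1 (Blind deconvolution).** Let $X$ be as in (1.1), with $d,n,Q$ and the $Z_j$ as in either part of Theorem 3.1. Suppose that $\eta$ and $-\eta$ have the same law and that $\mathbb P[\|\eta\|\le Q]\ge3/4$. Then the output described in that part can be computed from $Q^{O(1)}$ samples of $X$ in time $Q^{O(1)}$. The success probability is at least $1-1/Q$ over the perturbations and the samples. The law of $\eta$ is unknown and may depend on the perturbed atoms.

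**Lemma 4.2 (Estimation of odd cumulants).** In this setting, for any constants $h_0$ and $c$, polynomial time and $Q^{O(1)}$ samples suffice to estimate all $T_h$ with odd $h\le h_0$ to error $Q^{-c}$, with probability at least $1-Q^{-2}$.

The lemma is proved in Appendix A.

*Proof of Theorem 4.1.* Apply Theorem 3.1 to the estimates of Lemma 4.2 and add the failure probabilities. ∎

## 5 Parameter estimation of factorial Gaussian mixtures

Once the summands are known, the remaining covariance belongs to the noise.

**Theorem 5.1 (Factorial Gaussian mixtures).** Let the $Z_j$ be as in Theorem 3.1(b), and let $\eta\sim\mathcal N(0,\Sigma)$ with $\Sigma$ unknown and $\|\Sigma\|\le Q$. With $Q^{O(1)}$ samples and time, one can approximate every $Z_j$ and find $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma\|_F\le1/Q$, with probability at least $1-1/Q$.

*Proof.* The hypotheses on the summands remain true with $Q'=Q^{2C+4}$ in place of $Q$. Markov's inequality gives $\mathbb P[\|\eta\|\le Q']\ge3/4$. Apply Theorem 4.1 with $Q'$, and let $\tilde\Sigma$ be the sample covariance of $X$ minus $\sum_{j,i}\tilde w_{ji}\tilde\mu_{ji}\tilde\mu_{ji}^\top$.

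We have $\Sigma=\operatorname{cov}X-\sum_j\operatorname{cov}Z_j$. The subtracted sum has error $O(rnQ^2/Q')=O(Q^{-2})$. Since $\mathbb E\|X\|^4\le\mathrm{poly}$, Chebyshev's inequality shows that polynomially many samples give $\operatorname{cov}X$ to error $Q^{-2}$ with probability $1-Q^{-2}$. ∎

## 6 Proof of Theorem 3.1

We choose $p$, then $\ell$, then $n_0$, then the exponents of $\alpha,\tau,\delta,\zeta$, then $h_0$ and $c$, and finally $d_0$. In this section the exponents in $\mathrm{poly}$ never depend on those of $\alpha,\tau,\delta,\zeta$.

"With high probability" means with failure probability at most $Q^{-c'}$. The constant $c'$ can be prescribed, at the cost of the exponents in $\mathrm{poly}$. All union bounds are over $d^{O(1)}$ events, and their number does not depend on $\alpha,\tau,\delta,\zeta$.

### 6.1 Ranks of flattenings

For a partition $\pi$ of the disjoint union of a row shape $S$ and a column shape $S'$, put
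$$\operatorname{rk}_m(\pi)=\prod_{B\in\pi}\min\{k(B\cap S),\,k(B\cap S'),\,m\},\qquad k(\emptyset)=1.$$
The flattened term of $\pi$ in (2.1) is a Kronecker product with one factor per block, up to reordering rows and columns. So it has rank at most $\operatorname{rk}_m(\pi)$ when there are at most $m$ atoms. Differentiating a factor changes only the coefficients $w_i(t)$. Hence the first two derivatives of the term in a direction $z$ have rank $O(\operatorname{rk}_m(\pi))$.

Call $\pi$ *principal* if it has exactly $p$ blocks and each meets both $S$ and $S'$.

**Lemma 6.1 (Shapes).** There are constants $p$ and $\gamma\in(0,1)$ such that, for large $d$ and $n\le d^C$, one can construct shapes $S_0,S_1,S_0',S_1'$ with $O(1)$ modes and the stated parities, satisfying the following.

1. Each shape is divided into $p$ *cells*, and the mode sizes in each cell have product $\Omega(n^{1+\gamma/16})$.
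2. For each row shape and column shape, every non-principal $\pi$ has $\operatorname{rk}_n(\pi)\le n^{p-\gamma/4}$.
3. For each row shape $S$ and column shape $S'$, every $\pi$ has $\operatorname{rk}_{d^C}(\pi)\le d^{-C-1}\min\{k(S),k(S')\}$.

*Proof.* Put
$$a=4C,\quad b=a+1,\quad\gamma=\frac1{ab},\quad q=16Cb,\quad\vartheta=\frac\gamma{16q^2},\quad D=\max\{n,d^{1/4}\}.$$
Let $p-1$ be a large multiple of $q+1$. We give each mode a *load*, so that every cell has total load 1.

The first cell of a row shape has either $a$ modes of load $1/a$, or $a-2$ such modes and one of load $2/a$. These choices give the two parities. The first cell of a column shape is defined in the same way with $b$. In a first cell, a mode of load $x$ has size $\lfloor n^{(1+\gamma/8)x}\rfloor$.

The other $p-1$ cells are as follows. If $n>d^{1/4}$, a row cell has $a$ modes of load $1/a$ and a column cell has $b$ modes of load $1/b$. Otherwise each cell is one mode of load 1. In these cells a mode of load $x$ has size $\lfloor D^{(1+\gamma/8+e)x}\rfloor$. Row modes have $e=0$. A fraction $1/(q+1)$ of the column modes have $e=q\vartheta$, and the rest have $e=-\vartheta$. Thus the exponents of $D$ in any shape add up to $p'=(1+\gamma/8)(p-1)$.

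All sizes are at most $d^{0.6}$, so the modes of a shape can be chosen disjoint. Since $|e|\le\gamma/16$, property 1 holds.

*Property 2.* Consider a block with row load $x$ and column load $y$. Every mode of load less than 1 has its size defined with base $n$. So the block contributes at most $n^u$, where
$$u=\min\{1,(1+\gamma/4)x,(1+\gamma/4)y\}.$$
If $x\ne y$, then $|x-y|\ge\gamma$, and $u\le\min\{x,y\}+\gamma/4\le(x+y)/2-\gamma/4$. If $x=y$, then $x$ is a positive integer because $a$ and $b$ are coprime, and the same final bound holds unless $x=y=1$. In that case $u=(x+y)/2$. The numbers $(x+y)/2$ add up to $p$, and a partition with $x=y=1$ in every block is principal. Property 2 follows.

*Property 3.* Deleting the modes of the two first cells reduces $\operatorname{rk}_{d^C}(\pi)$ by a factor of at most $d^{4C}$. For a remaining nonempty block, now let $x$ and $y$ be the sums of the exponents of $D$ over its row modes and over its column modes. It contributes at most $D^{\min\{x,y,4C\}}$.

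If $x+y\ge16C$, this exponent is at most $(x+y)/4$. Otherwise the block has fewer than $q$ modes, and we claim that $|x-y|\ge\vartheta/b$. If its two loads differ, then $|x-y|\ge\gamma-q^2\vartheta$, which suffices. If they agree, then $|x-y|\ge|qm-m'|\vartheta/b$, where $m$ and $m'$ count its column modes of the two kinds. Here $qm\ne m'$ because $0<m+m'<q$. This proves the claim.

In all cases the exponent is at most $(1-\vartheta/q)(x+y)/2$. Every shape has $k(S)\ge2^{-pb}D^{p'}$, so
$$\frac{\operatorname{rk}_{d^C}(\pi)}{\min\{k(S),k(S')\}}\le2^{pb}d^{4C}D^{-\vartheta p'/q}.$$
Since $D\ge d^{1/4}$, this is at most $d^{-C-1}$ for a large constant $p$ and large $d$. ∎

Fix a summand with $n$ atoms and a shape $S$. For each $p$-subset $I\subseteq[n]$ define
$$u_I=\sum_{f:S\to I\text{ onto}}\ \bigotimes_{J\in S}\mu_{f(J)}|_J,$$
where $\mu|_J$ is the restriction of $\mu$ to the coordinates in $J$. Let $U_S$ be the matrix with these $R$ columns, and put $w_I(t)=\prod_{i\in I}w_i(t)$.

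**Lemma 6.2 (Principal part).** For a row shape $S$ and a column shape $S'$,
$$\Lambda_{S,S'}(t)=c_p\,U_S\operatorname{diag}(w_I(t))\,U_{S'}^\top+E(t),$$
where $E$, $\partial_zE$ and $\partial_z^2E$ have rank $O(n^{p-\gamma/4})$ for all $t,z$.

*Proof.* A principal partition with ordered blocks is a pair of surjections $S\to[p]$ and $S'\to[p]$. Each principal partition has $p!$ orderings. Expand its term in (2.1) by choosing one atom per block. For a fixed tuple $(i_1,\dots,i_p)$ of atoms, the sum over both surjections factors as a matrix of rank at most one.

The $p!$ tuples that enumerate a set $I$ together contribute $c_pw_I(t)$ times the outer product of the $I$-th columns of $U_S$ and $U_{S'}$. There are $O(n^{p-1})$ tuples with a repetition, and only their scalar coefficients depend on $t$. The non-principal partitions are bounded by Lemma 6.1(2). ∎

### 6.2 Probability bounds

Throughout this subsection $Z$ is smoothed with $n\ge n_0$ atoms. Put $\kappa=10^{-4}$. The columns of $U_S$ are highly dependent random vectors. We need to control only most of its singular values, and one determinant estimate does this.

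**Lemma 6.3 (Most singular values).** Let $S$ be one of the four shapes, and let $\mathcal X$ be a fixed subspace of $\mathbb R^{k(S)}$ of dimension $O(k(S)/d)$. With high probability, at least $(1-2\kappa)R$ singular values of $\Pi^\perp_{\mathcal X}U_S$ are at least $1/\mathrm{poly}$.

*Proof.* We first find one good configuration $\mu^*$ of atoms. For each $i\in[n]$ and $J\in S$, let $\mu_i^*|_J$ be an independent uniformly random standard basis vector. Set the other coordinates to zero. Each map $f:S\to[n]$ gives a uniformly random standard basis vector $e_f=\bigotimes_J\mu^*_{f(J)}|_J$. Every column of the resulting matrix $U^*$ is a sum of $O(1)$ such vectors, so
$$\mathbb E\|\Pi_{\mathcal X}U^*\|_F^2=O(R/d).$$

Let $f_I$ send the $m$-th cell to the $m$-th smallest element of $I$. Call $I$ *bad* if $e_{f_I}=e_f$ for some $f$ whose image is a $p$-set $I'\ne I$. There are $O(n^m)$ maps $f$ with $|I\setminus I'|=m$. Each differs from $f_I$ on every mode of $m$ whole cells. By Lemma 6.1(1), it has $e_f=e_{f_I}$ with probability $O(n^{-m(1+\gamma/16)})$. Thus $I$ is bad with probability $O(n^{-\gamma/16})$.

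For large $n_0$ and $d_0$ we can therefore fix $\mu^*$ with
$$\#\{\text{bad }I\}+4\|\Pi_{\mathcal X}U^*\|_F^2\le\kappa R.$$
The columns $I$ that are not bad, with their rows $e_{f_I}$, form a diagonal submatrix of $U^*$ with positive integer diagonal. Also, at most $4\|\Pi_{\mathcal X}U^*\|_F^2$ singular values of $\Pi_{\mathcal X}U^*$ exceed $1/2$. Weyl's inequality gives $\sigma_{R_1}(\Pi^\perp_{\mathcal X}U^*)\ge1/2$ for $R_1=\lceil(1-\kappa)R\rceil$.

Let $g(\mu)$ be the sum of the squares of the $R_1\times R_1$ minors of $\Pi^\perp_{\mathcal X}U_S$. This polynomial has degree $O(R)$, and $g(\mu^*)\ge4^{-R}$. Since $R\le\mathrm{poly}$, Lemma B.2 gives $g(\mu)\ge\mathrm{poly}^{-R}$ with high probability.

On the other hand, $g$ is the elementary symmetric polynomial of degree $R_1$ in the squared singular values. Hence $g\le2^R(\sigma_1\cdots\sigma_{R_1})^2$, and $\sigma_1\le\mathrm{poly}$. Put $R_2=R_1-\lfloor\kappa R\rfloor$. If $\sigma_{R_2}\le1$, then
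$$\mathrm{poly}^{-R}\le g(\mu)\le\mathrm{poly}^R\,\sigma_{R_2}^{2\kappa R}.$$
As $\kappa$ is a constant, $\sigma_{R_2}\ge1/\mathrm{poly}$. ∎

**Lemma 6.4 (Anti-concentration of cumulants).** Let $2\le h\le\ell$, let $f$ be a fixed symmetric unit tensor of order $h$, and let $x$ be a fixed real number. With high probability, $|\langle f,K_h(Z)\rangle-x|\ge1/\mathrm{poly}$.

*Proof.* Choose $i$ with $w_i\le1/n$ and condition on the other atoms. Let $\chi$ be the indicator that $Z$ takes its $i$-th value. Cumulants are multilinear, so $\langle f,K_h(Z)\rangle-x$ is a polynomial in $\mu_i$ with leading form $K_h(\chi)\langle f,\mu_i^{\otimes h}\rangle$. For large $n_0$ we have $K_h(\chi)=w_i+O(w_i^2)\ge1/(2Q)$. Apply Lemma B.2. ∎

**Lemma 6.5 (From cumulants to atoms).** There is a polynomial-time procedure that, with high probability over $Z$, computes an approximation of $Z$ from any tensors within $\alpha$ of $K_2(Z),\dots,K_\ell(Z)$.

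*Proof.* Put $m=C+1$, $\nu_i=\mu_i-\mathbb EZ$ and $a_i=(1,\nu_i)^{\otimes m}$. For each $i$, some symmetric unit tensor depending only on the other atoms is orthogonal to all $\mu_{i'}^{\otimes m}$ with $i'\ne i$. By Lemma B.2, with high probability every $\mu_i^{\otimes m}$ is at distance at least $1/\mathrm{poly}$ from the span of the others. So the matrix with these columns has least singular value at least $1/\mathrm{poly}$. It is the image of $[a_1,\dots,a_n]$ under a linear map of norm at most $(2Q)^m$. Hence $\sigma_n([a_1,\dots,a_n])\ge1/\mathrm{poly}$. With high probability the first coordinates $\nu_{i1}$ are also pairwise at least $1/\mathrm{poly}$ apart.

The entries of $\sum_iw_ia_ia_i^\top$ and $\sum_iw_i(3Q+\nu_{i1})a_ia_i^\top$ are linear combinations of central moments of order at most $2m+1\le\ell$. The given cumulants therefore determine them to error $\alpha\cdot\mathrm{poly}$. Theorem 2.2 gives the directions of the $a_i$. Scaling their first entries to 1 gives the $\nu_i$, and least squares in the first matrix gives the $w_i$. Each step multiplies the error by at most $\mathrm{poly}$, so the final error is at most $1/Q$. On other inputs we stop the procedure at its time bound. ∎

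### 6.3 Robust detection of one summand

Fix $j$ such that $Z_j$ is smoothed with $n$ atoms, and condition on the laws of all other summands. Let $H_z^{-j}$ be the pencil (3.1) with summand $j$ omitted from $F$. Put
$$\theta_s(z)=z^\top\nabla^2\Lambda_j(s\tau z)\,z,\qquad s=\pm1.$$
We apply $\psi$ to numbers by viewing them as $1\times1$ matrices.

**Lemma 6.6 (Splitting the soft rank).** With high probability, for all admissible input errors, all probes $z$ and all $|\theta|\le2Q^3$,
$$\Bigl|\psi(\tilde H_z(\theta))-\psi(H_z^{-j}(\theta))-R\sum_{s=\pm1}\bigl(\psi(1)+\psi(\theta-\theta_s(z))\bigr)\Bigr|\le\frac R{100}.$$

*Proof.* The pencil uses derivatives of $F$ of orders between 2 and a constant $L$, at points of norm at most $2\tau$. Truncating the Taylor series at order $h_0$ changes them by $O_{h_0}(rQ^{h_0+1}(2\tau)^{h_0+1-L})$. So for large $h_0$ and $c$ we have $\|\tilde H_z(\theta)-H_z(\theta)\|\le\zeta^2$. By Lemma B.1(i), replacing $\tilde H_z$ by $H_z$ costs at most 1. Now fix $z$.

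*The other summands.* For $x\in\{0,1\}$, let $\mathcal X_x\subseteq\mathbb R^{k(S_x)}$ be spanned by the columns that the other summands contribute to $\partial_z^hF_{S_x,S'}(\tau z)$, over $h\le2$ and both column shapes $S'$. Lemma 6.1(3) and $r\le d^C$ give $\dim\mathcal X_x=O(k(S_x)/d)$. Define $\mathcal Y_0,\mathcal Y_1$ from rows in the same way. For every $\theta$, the column space of $H_z^{-j}(\theta)$ lies in $\mathcal X=\mathcal X_0\oplus\mathcal X_1\oplus\mathcal X_0\oplus\mathcal X_1$. Its row space lies in the analogous space $\mathcal Y$. These spaces do not depend on $Z_j$.

*Summand $j$.* Let $u_I^x$ and $v_I^x$ be the columns of $U_{S_x}$ and $U_{S'_x}$. Put $u_{I,s}=(u_I^0,su_I^1)$ and $v_{I,s}=(v_I^0,sv_I^1)$. By Lemma 6.2 and the parities of the shapes, the principal part of the contribution of $Z_j$ to $A(t)$ is
$$\sum_{I,s}\phi_{I,s}(t)\,u_{I,s}v_{I,s}^\top,\qquad\phi_{I,s}(t)=s\,c_p\,w_I(st).$$
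Drop the subscripts on $\phi$, and let $\lambda=\partial_z\phi/\phi$. The function $\log|\phi(t)|$ is affine minus $p\Lambda_j(st)$. Therefore, at $t=\tau z$,
$$\begin{pmatrix}\phi&\partial_z\phi\\ \partial_z\phi&\partial_z^2\phi+p\theta\phi\end{pmatrix}=\phi\binom1\lambda\binom1\lambda^{\!\top}+p\phi\,(\theta-\theta_s(z))\binom01\binom01^{\!\top}.$$
Here $1/\mathrm{poly}\le|\phi|\le O(1)$ and $|\lambda|\le\mathrm{poly}$. It follows that
$$H_z(\theta)=H_z^{-j}(\theta)+UD(\theta)V^\top+E(\theta).$$
The matrix $D(\theta)$ is diagonal, with $2R$ entries equal to 1 and $R$ entries equal to $\theta-\theta_s(z)$ for each $s$. We have $U=\operatorname{diag}(U_{S_0},U_{S_1},U_{S_0},U_{S_1})\,W$ for a square matrix $W$ with $\|W\|,\|W^{-1}\|\le\mathrm{poly}$, and $V$ has the same form with the column shapes. The error $E(\theta)$ has rank $O(n^{p-\gamma/4})$, which is at most $\kappa R$ for large $n_0$. All these matrices have norm at most $\mathrm{poly}$.

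*Splitting.* Apply Lemma 6.3 to the four shapes. Raise the exceptional singular values of $\Pi^\perp_{\mathcal X_x}U_{S_x}$ to 1. This is possible because $\dim\mathcal X_x^\perp\ge R$, and it changes $U_{S_x}$ by a matrix of rank at most $2\kappa R$. Do the same for the column shapes. We obtain matrices $U',V'$ of norm at most $\mathrm{poly}$, each within rank $8\kappa R$ of the original, with
$$\sigma_{4R}(\Pi^\perp_{\mathcal X}U'),\ \sigma_{4R}(\Pi^\perp_{\mathcal Y}V')\ge1/\mathrm{poly}.$$
Thus $H_z$ differs from $H_z^{-j}+U'DV'^\top$ by rank at most $17\kappa R$. By Lemma B.1(ii), their soft ranks differ by at most $34\kappa R$. By Lemma B.1(iii), the soft rank of the second matrix is $\psi(H_z^{-j})+\psi(D)$ up to an error $O(R\log Q/\log(1/\zeta))\le\kappa R$. The total error is at most $1+35\kappa R\le R/100$. Take a union bound over the probes. ∎

Let $v_j$ and $v_j'$ be the second and third cumulants of $\langle e_1,Z_j\rangle$. Each pencil $H_z^{-j}$ has at most $2N$ *roots* in the sense of Lemma B.1(iv), and they do not depend on $Z_j$. By Lemma 6.4 there is $\beta=1/\mathrm{poly}$ such that, with high probability,
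$$|v_j'|\ge\beta,\qquad|v_j-\operatorname{Re}\xi|\ge\beta\quad\text{for every root }\xi\text{ of every }H_z^{-j}. \tag{6.1}$$
Call $[v_j-\beta/2,\,v_j+\beta/2]$ the *zone* of $j$.

**Lemma 6.7 (The list).** There is a family $\mathcal R_j$ of at most $2N$ symmetric tensors of order $\ell$, depending only on the other summands, such that the following holds whenever (6.1) and the conclusion of Lemma 6.6 hold.

1. The zone of $j$ contains exactly two anchors, both within $\beta/4$ of $v_j$. Neither is discarded. Their candidates are within $\alpha$ of the cumulants of $Z_j$ and of $-Z_j$.
2. For every other candidate, $K_\ell^G$ is within $\alpha$ of a member of $\mathcal R_j$.

*Proof.* Define $\Delta_z^{-j}$ from $H_z^{-j}$ as in Algorithm 1, and put $\chi(x)=\psi(x+\sqrt\zeta)-\psi(x)$. For small $\zeta$ we have $\chi(x)\ge0.49$ when $|x|\le\zeta$, and $|\chi(x)|\le0.001$ when $|x|\ge\omega$. Lemma 6.6 gives, on $\Gamma$,
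$$\Bigl|\Delta_z(\theta)-\Delta_z^{-j}(\theta)-R\sum_s\chi(\theta-\theta_s(z))\Bigr|\le R/50. \tag{6.2}$$
Taylor's theorem gives
$$|\theta_s(z)-v_j-s\tau v_j'|\le(\tau^2+\delta)\,\mathrm{poly},\qquad|\theta_s(z)-\theta_s(e_1)|\le\delta\cdot\mathrm{poly}.$$
So all $\theta_s(z)$ are within $\beta/8$ of $v_j$. Values with opposite signs $s$ are at least $\tau\beta\gg\sqrt\delta$ apart. Values with the same sign are within $\sqrt\delta/2$ of each other. Being variances, they all lie in $[0,4Q^2]$.

*Part 1.* In the zone, $|\Delta_z^{-j}|\le1$ by (6.1) and Lemma B.1(iv). By (6.2), every $z$-marked point in the zone is within $\omega$ of some $\theta_s(z)$, and the grid point nearest to each $\theta_s(z)$ is $z$-heavy. Hence the zone has exactly one anchor for each sign $s$. That anchor passes step 4, and its function satisfies $|G(z)-\theta_s(z)|\le\omega$ for all probes.

Put $\Psi(t)=t^\top\nabla^2\Lambda_j(t)\,t$. Then $\theta_s(z)=\tau^{-2}\Psi(s\tau z)$ and $\nabla^h\Psi(0)=h(h-1)K_h(Z_j)$. For $\|z\|\le2$ it follows that
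$$\bigl\|\tau^{2-h}\nabla^h\theta_s(z)-h(h-1)s^hK_h(Z_j)\bigr\|\le\tau\cdot\mathrm{poly}.$$
An $h$-fold difference divided by $\delta^h$ is an average of the corresponding derivative. Therefore
$$\|K_h^G-K_h(sZ_j)\|\le\bigl(\tau+\omega(\tau\delta)^{-\ell}\bigr)\mathrm{poly}\le\alpha.$$

*Part 2.* Let $\Gamma_z=\{\theta\in\Gamma:\Delta_z^{-j}(\theta)\ge0.3R\}$. For each root $\xi$ of $H_{e_1}^{-j}$, let $G_\xi(z)$ be the point of $\Gamma_z$ nearest to $\operatorname{Re}\xi$, taking the smaller in a tie. Let $\mathcal R_j$ consist of the tensors $K_\ell^{G_\xi}$. If some $\Gamma_z$ is empty, let $\mathcal R_j$ be empty. This definition does not involve $Z_j$ or the input errors.

Let $\theta_0$ be a remaining anchor outside the zone, with function $G$. Points within $2\sqrt\delta$ of $\theta_0$ are at least $\beta/4$ from every $\theta_s(z)$. By (6.2), $|\Delta_z-\Delta_z^{-j}|\le R/10$ at these points. Among them, every $z$-heavy point is therefore in $\Gamma_z$, and every point of $\Gamma_z$ is $z$-marked.

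In particular $\theta_0\in\Gamma_{e_1}$. By Lemma B.1(iv), $\theta_0$ is within $2N\sqrt\zeta\le\omega$ of a root $\xi$ of $H_{e_1}^{-j}$. Since $G(z)\in\Gamma_z$, the point $G_\xi(z)$ is within $\sqrt\delta+2\omega\le2\sqrt\delta$ of $\theta_0$. So it is $z$-marked. The anchor passed step 4, and hence $|G(z)-G_\xi(z)|\le2\omega$ for every probe. By (3.2), $\|K_\ell^G-K_\ell^{G_\xi}\|\le\alpha$. ∎

### 6.4 Putting everything together

*Proof of Theorem 3.1.* By Lemma B.1(iv), each anchor is within $\omega$ of a root of $\tilde H_{e_1}$. Anchors are more than $2\omega$ apart, so there are at most $2N=d^{O(1)}$ candidates. The grid, the set of probes, the matrices and the linear program all have polynomial size. This gives the running times. Part (a) now follows from Lemmas 6.7(1) and 6.5.

For (b), apply Section 6.3 to every $j$. By Lemma 6.4, after decreasing $\beta$ to another inverse polynomial, we also have with high probability
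$$|v_j-v_{j'}|\ge\beta\quad(j\ne j'),\qquad\operatorname{dist}\bigl(K_\ell(Z_j),\operatorname{span}\mathcal R_j\bigr)\ge\beta. \tag{6.3}$$
For the second bound, condition on the other summands and use a symmetric unit tensor orthogonal to $\mathcal R_j$. One exists by the choice of $\ell$.

Write $(j,+)$ and $(j,-)$ for the two candidates of Lemma 6.7(1). By (6.3), the anchors of $j'$ lie outside the zone of $j$ when $j'\ne j$. So these $2r$ candidates are distinct. Applying Lemma 6.7(2) to $(j',+)$ also shows that $K_\ell(Z_{j'})$ is within $2\alpha$ of $\operatorname{span}\mathcal R_j$.

Giving weight 1 to each $(j,+)$ is feasible for the linear program. Hence an optimal $x$ has $\sum_Gx_G\le r$. Let $f_j$ be the normalized component of $K_\ell(Z_j)$ orthogonal to $\mathcal R_j$, so that $\langle f_j,K_\ell(Z_j)\rangle\ge\beta$. The inner product of $f_j$ with any $K_\ell(Z_{j'})$, $j'\ne j$, or with any candidate other than $(j,\pm)$, is at most $2\alpha$ in absolute value. Pair $f_j$ with $\sum_Gx_GK_\ell^G-\tilde T_\ell$ and use that $\ell$ is odd. This gives
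$$\beta\,|x_{(j,+)}-x_{(j,-)}-1|\le\alpha\cdot\mathrm{poly}.$$
For small $\alpha$, we get $x_{(j,+)}\ge1-1/(4r)$ for every $j$. All other coordinates of $x$ then add up to at most $1/4$. So the algorithm selects exactly the candidates $(j,+)$, and Lemma 6.5 converts them into approximations of the $Z_j$. A union bound gives the stated probabilities. ∎

## Appendix A. Estimating cumulants

*Proof of Lemma 4.2.* Let $Y=\sum_jZ_j$, so that $\|Y\|\le rQ$. Write $\varphi$ for characteristic functions, and consider $\|t\|\le1/(2rQ)$. By symmetry $\varphi_\eta(t)$ is real, and
$$\varphi_\eta(t)\ge\tfrac34\cos\tfrac12-\tfrac14>0.4,\qquad\operatorname{Re}\varphi_Y(t)\ge\cos\tfrac12.$$
Hence $\operatorname{Re}\varphi_X(t)\ge1/3$, and $\Phi(t):=\arg\varphi_X(t)$ equals $\operatorname{Im}\log\varphi_Y(t)$. On this ball the partial derivatives of $\Phi$ of order $h$ are $O_h((rQ)^h)$. For odd $h$ we have $\nabla^h\Phi(0)=(-1)^{(h-1)/2}T_h$.

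Suppose we know values of $\Phi$ to error $\epsilon$. An $h$-fold difference with a small step $s$ then gives an entry of $T_h$ to error $O_h(s(rQ)^{h+1}+\epsilon s^{-h})$. Choose $s$ and then $\epsilon$ inverse polynomial, so that each tensor has error at most $Q^{-c}$.

We need $\Phi$ at $O(d^{h_0})$ points. The variables $e^{\mathrm i\langle t,X\rangle}$ are bounded. By Hoeffding's inequality, $O(\epsilon^{-2}\log Q)$ samples estimate $\varphi_X$ to error $\epsilon/6$ at all these points, with the required probability. Since $\operatorname{Re}\varphi_X\ge1/3$, this gives $\Phi$ to error $\epsilon$. ∎

## Appendix B. Technical lemmas

### B.1 Soft rank

**Lemma B.1.** Let $\zeta<1/4$, and consider real matrices with at most $N$ columns.

(i) $|\psi(M)-\psi(M')|\le N\|M-M'\|/\zeta$.

(ii) If $\|M\|,\|M'\|\le1/(2\zeta)$, then $|\psi(M)-\psi(M')|\le2\operatorname{rank}(M-M')$.

(iii) Let $B$ have column space in $\mathcal X$ and row space in $\mathcal Y$. Let $U,V$ have $m$ columns and norm at most $P$, where $P\ge2$. Suppose that $\sigma_m(\Pi^\perp_{\mathcal X}U)$ and $\sigma_m(\Pi^\perp_{\mathcal Y}V)$ are at least $1/P$. Then for every $m\times m$ matrix $D$,
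$$|\psi(B+UDV^\top)-\psi(B)-\psi(D)|=O\bigl(m\log P/\log(1/\zeta)\bigr).$$

(iv) Let $M(\theta)$ be affine in $\theta$. Its *roots* are the complex zeros of the polynomial $\det(I+M(\theta)^\top M(\theta)/\zeta^2)$, of which there are at most $2N$. If a real $\theta$ is at distance at least $2N\sqrt\zeta$ from all roots, then $|\psi(M(\theta+\sqrt\zeta))-\psi(M(\theta))|\le1$.

*Proof.* We have $\psi(M)=\sum_i\psi(\sigma_i(M))$. The scalar function $\psi$ is $1/\zeta$-Lipschitz, which gives (i). It is increasing and at most 2 on $[0,1/(2\zeta)]$. Together with $\sigma_{i+m}(M')\le\sigma_i(M)$ for $m=\operatorname{rank}(M-M')$, this gives (ii).

For (iii), let $W$ be square, and obtain $W_+$ from $(W^\top W)^{1/2}$ by raising the eigenvalues below 1 to 1. Since $W^\top W\preceq W_+^2$ and $I\preceq W_+^2$,
$$\det(I+M^\top W^\top WM/\zeta^2)\le\det(I+W_+MM^\top W_+/\zeta^2)\le\det(W_+)^2\det(I+MM^\top/\zeta^2).$$
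So multiplication by $W$ increases $\psi$ by at most $\log\det W_+/\log(1/\zeta)$.

Let $O_{\mathcal X},O_{\mathcal Y}$ be orthonormal bases of $\mathcal X,\mathcal Y$, and write $B=O_{\mathcal X}B'O_{\mathcal Y}^\top$. Then
$$B+UDV^\top=[O_{\mathcal X},U]\operatorname{diag}(B',D)\,[O_{\mathcal Y},V]^\top.$$
The first factor is a matrix with orthonormal columns times
$$W=\begin{pmatrix}I&O_{\mathcal X}^\top U\\0&W_0\end{pmatrix},$$
where $W_0$ has the singular values of $\Pi_{\mathcal X}^\perp U$. Both $W$ and $W^{-1}$ have norm $P^{O(1)}$. Both act as the identity on a subspace of codimension $m$, so each has at most $m$ singular values above 1. Apply the preceding bound to $W$ and $W^{-1}$, and treat the right factor in the same way.

For (iv), factor the polynomial. Each root $\xi$ changes the logarithm of its absolute value by at most $\bigl|\log|1+\sqrt\zeta/(\theta-\xi)|\bigr|\le1/N$. Sum over the roots and divide by $2\log(1/\zeta)$. ∎

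### B.2 Polynomial anti-concentration

The Carbery–Wright inequality [CW] states that a nonzero polynomial $g$ of degree at most $m$ in Gaussian variables satisfies $\mathbb P[|g|\le\epsilon\|g\|_2]\le c_0m\epsilon^{1/m}$. Here $c_0$ is absolute and $\|g\|_2^2=\mathbb Eg^2$.

**Lemma B.2.** Let $g$ be a polynomial of degree at most $m$ in the atoms of a smoothed distribution, where $1\le m\le\mathrm{poly}$. With high probability, $|g|\ge\mathrm{poly}^{-m}\|g\|_2$. Moreover:

1. $\|g\|_2\ge\mathrm{poly}^{-m}|g(\mu^*)|$ for every configuration $\mu^*$ with entries in $[0,1]$.
2. If $g$ depends only on $\mu_i$ and has leading form $\langle f,\mu_i^{\otimes m}\rangle$ with $f$ symmetric, then $\|g\|_2\ge\rho^m\|f\|$.

*Proof.* The first assertion is the Carbery–Wright inequality. Expand $g$ in orthonormal Hermite polynomials of the $nd$ standard Gaussian variables. The three-term recurrence shows that the univariate polynomial of degree $k$ has absolute value at most $(1+|y|)^k$ at $y$. In these variables $\mu^*$ has entries of absolute value at most $Q^2$, and the expansion has at most $(nd+1)^m$ terms. Cauchy–Schwarz gives claim 1. In claim 2, the Hermite component of degree $m$ has norm $\rho^m\sqrt{m!}\,\|f\|$. ∎
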